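# Uniform Confidence Bounds for Nearest Neighbour Regression in Several Dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\hat m(x)$ be the average of the responses at the $k$ of $n$ design points nearest to $x\in\mathbb R^d$ in Euclidean distance. We determine how wide a uniform confidence band for $E\hat m(x)$ must be when the design is unrestricted. Suppose that the errors are independent normal with variance $\sigma^2$, that $k\to\infty$ and $n/k\to\infty$, and put $D=\lceil d/2\rceil$. The least favourable design requires a half-width asymptotic to $\sigma(2k^{-1}\log K)^{1/2}$. Here $K=(n/k)^D$ if the band is to hold at all $x$, and $K=\min\{(n/k)^D,nk^{-1/D}\}$ if it is to hold at all design points. For every design, the one-dimensional value $K=n/k$ is correct on all but a vanishing fraction of the design points. The upper bounds are finite sample inequalities, with versions that need only moments. For random designs with $d\ge2$, under a moment condition and with $k$ between suitable powers of $n$, we obtain an extreme value limit. It is the same for all densities bounded away from zero and infinity on a convex body, continuous or not.

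*Key words:* non-parametric regression, confidence bands, nearest neighbour, arbitrary design, extreme values.

## 1. Introduction

Let $x_1,\dots,x_n$ be distinct points of $\mathbb R^d$, and suppose that
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent with mean zero and variance at most $\sigma^2$. Let $A_k(x)$ hold the indices of the $k$ design points nearest to $x$, ties going to the smaller index. We study
$$\hat m_k(x)=k^{-1}\sum_{i\in A_k(x)}Y_i,\qquad Z_k(x)=k^{1/2}\{\hat m_k(x)-E\hat m_k(x)\}/\sigma .$$
Expectations of $\hat m_k$ are always conditional on the design. A band $\hat m_k(x)\pm\sigma uk^{-1/2}$ covers $E\hat m_k$ on a set $\mathcal X$ exactly when $M(\mathcal X)=\sup_{x\in\mathcal X}|Z_k(x)|$ is at most the critical value $u$.

Bjerve, Doksum & Yandell (1985) treated $d=1$. Their exact band rests on Kolmogorov's inequality and has $u$ of order $(n/k)^{1/2}$. Their asymptotic band, related to that of Révész (1979), has $u\sim\{2\log(n/k)\}^{1/2}$. Neither critical value involves the design, because on the line the sets $A_k(x)$ are simply runs of consecutive points. In higher dimensions the way these sets overlap depends on the design. We ask how much of the design-free theory survives.

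For general $d$, Jiang (2019) and Portier (2021) bound the standardized maximum by a multiple of $(d\log n)^{1/2}$. Exact asymptotics for related scan statistics on a lattice are given by Kabluchko (2011) and Sharpnack & Arias-Castro (2016). We know of no earlier determination of the critical value for arbitrary designs in several dimensions, and of no limit law for the maximum that dispenses with continuity of the design density.

Table 1 gives the answer to first order, with $D=\lceil d/2\rceil$. An irregular design costs nothing to this order in the plane. From dimension three on it can cost a factor $D^{1/2}$, but only on a vanishing fraction of the design points and away from the design.

Table 1. *The critical value is asymptotic to $(2\log K)^{1/2}$. Normal errors, fixed $d$, $k\to\infty$, $n/k\to\infty$*

| Where the band holds | Design | $K$ |
|---|---|---|
| All of $\mathbb R^d$ | least favourable | $(n/k)^D$ |
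| All design points | least favourable | $K_*=\min\{(n/k)^D,\ nk^{-1/D}\}$ |
| A design-determined fraction $1-o(1)$ of the design points | any | $n/k$ |

The proofs use several tools from discrete geometry and harmonic analysis: the shallow packing theorem of Dutta, Ezra & Ghosh (2016), the separator theorem of Miller, Teng, Thurston & Vavasis (1997), and the spherical maximal theorem of Stein (1976) and Bourgain (1986). The constants in our finite sample bounds depend only on $d$, but we have not evaluated them. For $d\ge3$ we do not determine the second order term of the least favourable critical value.

Section 2 contains two lemmas. Section 3 gives exact bounds, including one for the plane that is sharp to second order. The limit law is derived in section 4. Section 5 treats bands at the design points, and section 6 constructs least favourable designs. Bias and the choice of $k$ are discussed in section 7.

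## 2. Preliminaries

We write $\bar\Phi$ for the standard normal upper tail, and $|\cdot|$ for length, cardinality or volume. Except in section 4, positive constants $c,C$ depend only on $d$.

A family of sets is *$\delta$-separated* if $|A\triangle B|>\delta$ for any two distinct members. It has *order at most $K$* (at scale $k$) if, for each $0<\theta\le1$, every $\theta k$-separated subfamily has at most $K\theta^{-d-1}$ members.

**Lemma 1**

*Let $I$ be a set of $n'\ge k$ indices. The family of all sets $A_j(x)$, $j\le k$, $x\in\mathbb R^d$, that are contained in $I$ has order at most $C(n'/k)^D$.*

*Proof.* There are finitely many such sets. Hence, for a small enough $\tau>0$, each has the form $\{i:|x-x_i|^2+\tau i<s\}$. It is therefore cut by a half-space from the points $(x_i,|x_i|^2+\tau i)\in\mathbb R^{d+1}$, $i\in I$.

Half-spaces cut at most $Cp^Dj^{d+1-D}$ subsets of size at most $j$ from any $p$ points of $\mathbb R^{d+1}$ (Clarkson & Shor, 1989). The shallow packing theorem (Dutta, Ezra & Ghosh, 2016; Mustafa, 2016) states that, under this property, a $\delta$-separated family of sets of size at most $k$ has at most $C(n'/\delta)^D(k/\delta)^{d+1-D}$ members, for $\delta\le k$. Take $\delta=\theta k$. ∎

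We first suppose that, for some $b\ge0$ and all $i$,
$$\log E\exp(t\varepsilon_i/\sigma)\le t^2/\{2(1-b|t|)\}\qquad\text{when } b|t|<1. \tag{2.1}$$
Normal errors satisfy this with $b=0$. For $K\ge1$ and $0<\alpha<1$, put $\Lambda=\log(eK/\alpha)$ and
$$u_k(K)=(2\Lambda)^{1/2}+C\left[\frac{\log(e\Lambda)}{\Lambda^{1/2}}+\frac{b\log(ek)\{\Lambda+\log(ek)\}}{k^{1/2}}\right].\tag{2.2}$$
A constant factor in $K$ can be absorbed by increasing $C$.

**Lemma 2**

*Assume (2.1). Let $\mathcal A$ have order at most $K$, with $k/2<|A|\le k$ for all $A\in\mathcal A$. Then, with probability at least $1-\alpha$,*
$$\Big|\sum_{i\in A}\varepsilon_i\Big|\le\sigma|A|^{1/2}u_k(K)\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Take $\sigma=1$. Bernstein's inequality gives, for any weights $w$,
$$P\Big\{\Big|\sum w_i\varepsilon_i\Big|>|w|(2y)^{1/2}+b\|w\|_\infty y\Big\}\le2e^{-y}.\tag{2.3}$$
The vectors $w_A=|A|^{-1/2}1_A$ have entries in $[0,(2/k)^{1/2}]$, and $|w_A-w_B|^2\le2|A\triangle B|/k$.

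Let $\theta_j=4^{-j}\Lambda^{-2}$, and let $\mathcal N_j$ be a maximal $\theta_jk$-separated subfamily. Stop at the first $J$ with $\theta_Jk<1$, so that $\mathcal N_J=\mathcal A$ and $J\le C\log(ek)$. Give each member of $\mathcal N_j$, $j\ge1$, a parent in $\mathcal N_{j-1}$ at distance at most $\theta_{j-1}k$. Put
$$y_j=\log(2^{j+2}K\theta_j^{-d-1}/\alpha)\le\Lambda+C\{j+\log(e\Lambda)\}.$$

Apply (2.3) with $y_0$ to the members of $\mathcal N_0$, and with $y_j$ to the differences between members of $\mathcal N_j$ and their parents. The exceptional probabilities add to at most $\alpha$. Otherwise, every standardized sum is bounded by
$$(2y_0)^{1/2}+2\sum_{j=1}^J(\theta_{j-1}y_j)^{1/2}+b(2/k)^{1/2}\sum_{j=0}^Jy_j\le u_k(K).\qquad∎$$

## 3. Exact uniform confidence bounds for $E\hat m(x)$

**Theorem 1**

*Assume (2.1). For every design, with probability at least $1-\alpha$,*
$$|Z_k(x)|\le u_k\{(n/k)^D\}\qquad\text{for all }x\in\mathbb R^d\text{ and all }k=1,\dots,n.\tag{3.1}$$

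*Proof.* For $j=0,1,\dots$, consider the neighbour sets with $2^{-j-1}n<k\le2^{-j}n$. By lemma 1 they have order at most $C2^{jD}$ at scale $2^{-j}n$. Apply lemma 2 with $\alpha/\{2(j+1)^2\}$ in place of $\alpha$. Since $j\log2\le\log(n/k)$, this increases $\Lambda$ by at most $C\log(e\Lambda)$, which is absorbed in (2.2). ∎

The use of a separate critical value at each scale follows Dümbgen & Spokoiny (2001).

Condition (2.1) can be dropped. Let $q\ge2$ and
$$b=\Big(\alpha^{-1}\sum_iE|\varepsilon_i/\sigma|^q\Big)^{1/q}.$$
With probability at least $1-\alpha$, no error exceeds $\sigma b$ in absolute value. The errors truncated at $\sigma b$ and then centred satisfy (2.1), and the absolute values of the centring constants add to at most $\alpha\sigma b$. Thus (3.1) holds with this $b$ and probability at least $1-2\alpha$.

In particular, suppose that the fourth moments are bounded and $k=n^{1/2+\Delta}$, $0<\Delta<\frac12$, the range considered by Bjerve, Doksum & Yandell. The term involving $b$ is then negligible, and the exact critical value is $\{2D\log(n/k)\}^{1/2}\{1+o(1)\}$.

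In the plane the second order term can also be found.

**Theorem 2**

*Let $d=2$ and let the errors be $N(0,\sigma^2)$. Suppose that no three design points lie on a line and no four on a circle. Then*
$$P\{M(\mathbb R^2)>u\}\le C(n/k)u^4\bar\Phi(u),\qquad u\ge3.$$

*Proof.* We show that a $\theta k$-separated family of sets $A_k(x)$ has at most $C(n/k)\theta^{-2}$ members. These sets form a class of bounded Vapnik–Chervonenkis dimension. By Haussler's (1995) sampling lemma (see Mustafa, 2016), the size of such a family is at most twice the expected number of its traces on $R$, a uniformly random set of $s=\min\{n,\lceil Cn/(\theta k)\rceil\}$ indices.

Add three clusters of $k$ auxiliary points near the corners of a large equilateral triangle centred on the design, keeping general position. If the triangle is large enough, all the original neighbour sets still occur. Moreover, $U_i=\{x:i\in A_k(x)\}$ is now bounded for each original index $i$.

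Along a ray from $x_i$, one leaves $U_i$ at the $k$th crossing of a bisector between $x_i$ and another point. The distance to this crossing is continuous in the direction of the ray. Hence the boundary of $U_i$ is one closed curve.

The order $k$ Voronoi diagram divides the plane into regions on which $A_k(x)$ is constant. It has at most $Ckn$ vertices (Lee, 1982). Crossing an edge exchanges two indices, which we take as the label of the edge. Three edges meet at each vertex, labelled by the three pairs from a triple of indices. At a tie, $A_k(x)$ is the set belonging to an adjacent region.

Keep only the edges whose labels meet $R$. They make up the boundaries of the $U_i$, $i\in R$, and so form a graph with at most $s$ components. Its vertices have degree two, except that the degree is three when at least two indices of the triple lie in $R$. The trace on $R$ is constant on each face. By Euler's formula, the expected number of faces is at most
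$$1+s+Ckn(s/n)^2\le C(n/k)\theta^{-2}.$$

The standard deviation of $Z_k(x)-Z_k(y)$ is $\{|A_k(x)\triangle A_k(y)|/k\}^{1/2}$. In this distance the process is therefore covered by $C(n/k)\delta^{-4}$ balls of radius $\delta\le1$. Theorem 2.4 of Talagrand (1994) states that a centred Gaussian process with unit variances and covering numbers at most $(A/\delta)^v$, $A>1$, exceeds $u\ge1+v^{1/2}$ with probability at most $(C_vAu)^v\bar\Phi(u)$. Take $v=4$ and apply this to both signs. ∎

The next section shows that only the constant in theorem 2 can be improved.

## 4. Bounds based on asymptotic distribution theory

Let $v_d$ be the volume of the unit ball. Let $W$ be Lévy's Brownian motion on $\mathbb R^d$, with $W(0)=0$ and $E\{W(t)-W(s)\}^2=|t-s|$. Define
$$H_d=\lim_{S\to\infty}S^{-d}E\exp\sup_{t\in[0,S]^d}\{2^{1/2}W(t)-|t|\},\qquad c_d=H_dv_{d-1}^{\,d}v_d^{1-d},$$
and put $\psi(u)=u^{2d}\bar\Phi(u)$.

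We use the following form of Pickands' theorem (Piterbarg, 1996, theorem 7.1). The constant $H_d$ is finite and positive. Let $\xi$ be a continuous centred stationary Gaussian field whose covariance is $1-a|t|+o(|t|)$ near zero, $a>0$, and is less than one for $t\ne0$. Then, for each cube $Q$,
$$P(\sup_Q\xi>u)\sim H_da^d|Q|\psi(u),\qquad u\to\infty.\tag{4.1}$$

**Theorem 3**

*Let $d\ge2$. Let the design be a random sample from a density $f$ that vanishes outside a convex body $\Omega$ and is bounded away from zero and infinity on $\Omega$. Let the errors be identically distributed and independent of the design, with variance $\sigma^2$ and a finite moment of order $q>2$. Suppose that $n^{\gamma}\le k\le n^{\gamma'}$, where $2/q<\gamma\le\gamma'<1$. If $u=u_n\to\infty$ and*
$$2c_d(n/k)\psi(u)\to\lambda\in(0,\infty),\tag{4.2}$$
*then $P\{M(\Omega)\le u\}\to e^{-\lambda}$.*

Thus, with $\ell=\{2\log(n/k)\}^{1/2}$ and $\lambda=-\log(1-\alpha)$, the band
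$$\hat m_k(x)\pm\frac{\sigma}{k^{1/2}}\left[\ell+\frac{(2d-1)\log\ell+\log\{(2/\pi)^{1/2}c_d/\lambda\}}{\ell}\right]\tag{4.3}$$
has asymptotic level $1-\alpha$. It involves neither $f$ nor $\Omega$. By theorem 2, for normal errors and fixed $\alpha$, no planar design in general position needs a critical value larger than that in (4.3) by more than $O(1/\ell)$.

*Proof.* Take $\sigma=1$. Constants may now depend on $f$, $\Omega$ and the error law. Note that $u^2$ is of exact order $\log n$, and that (4.2) is unaffected by changing $u$ by $o(1/u)$.

*Step 1: reduction to a Gaussian field.* Let $\mu$ be the design distribution and $h=k/n$. For $x\in\Omega$, let $B_x$ be the ball centred at $x$ with $\mu(B_x)=h$. Its radius $r(x)$ satisfies $|r(x)-r(y)|\le|x-y|$ and is of exact order $h^{1/d}$, uniformly on $\Omega$.

Let $G$ be the centred Gaussian field with covariance $\rho(x,y)=\mu(B_x\cap B_y)/h$. Since $f$ is bounded,
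$$E\{G(x)-G(y)\}^2=\mu(B_x\triangle B_y)/h\le Ch^{-1/d}|x-y|.\tag{4.4}$$

Intersections of two balls form a Vapnik–Chervonenkis class. With probability tending to one, the number of design points in every such set $S$ is therefore
$$n\mu(S)+O[\{n\mu(S)\log n\}^{1/2}+\log n].\tag{4.5}$$
The sets $A_k(x)$ and $\{i:x_i\in B_x\}$ are nested, so they differ by $O\{(k\log n)^{1/2}\}$ indices. Hence $|A_k(x)\cap A_k(y)|/k=\rho(x,y)+O(n^{-c})$, uniformly in $x$ and $y$.

Condition on such a design. Choose a finite set $F\subset\Omega$, of size polynomial in $n$, that contains an $n^{-2}$-net and a representative of each neighbour set occurring in $\Omega$. Truncate the errors at $n^{1/q}$ and centre them. With probability tending to one this changes $M(\Omega)$ by $O(n^{-c})$, and it changes the error variance by $O(n^{-c})$.

We now apply two results of Chernozhukov, Chetverikov & Kato. Their central limit theorem for rectangles (2017, proposition 2.1) applies to these bounded summands with $B_n$ a multiple of $(n/k)^{1/2}n^{1/q}$. It replaces $(Z_k(x))_{x\in F}$ by a normal vector with the same covariances, at a cost in probability of
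$$O\{(n^{2/q}k^{-1}\log^7n)^{1/6}\}=o(1).$$
Their comparison theorem (2015, theorem 2) bounds the Kolmogorov distance between the maxima of two centred normal $p$-vectors by $C\delta^{1/3}\{1\vee\log(p/\delta)\}^{2/3}$. Here $\delta$ bounds the differences between the covariances, and one vector has unit variances. Including both signs of each coordinate, we may thus pass to $\max_F|G|$.

By (4.4) and Dudley's entropy bound, $\sup_\Omega|G|-\max_F|G|=o_P(1/u)$. It remains to prove the theorem for $\sup_\Omega|G|$.

*Step 2: the local covariance.* Nearby balls differ only within a thin shell, so we need to control the averages of $f$ over shells. Let $\omega(x,s)$ be the supremum of the means of $|f-f(x)|$ over the shells $\{z:s_1<|z-x|<s_2\}$, $0\le s_1<s_2\le s$.

The spherical maximal operator is bounded on $L^p(\mathbb R^d)$ for $p>d/(d-1)$, $d\ge2$ (Stein, 1976; Bourgain, 1986). A mean over a shell is an average of means over spheres, so the maximal operator for shells is bounded on $L^3$. Approximating $f$ in $L^3$ by continuous functions shows that $\omega(x,s)\to0$ as $s\to0$, for almost every $x$.

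Fix $\eta>0$. By the theorems of Egorov and Lusin, there is a compact set $E\subset\Omega$ with $|\Omega\setminus E|<\eta$ on which this convergence is uniform and the restriction of $f$ is continuous. In particular,
$$v_dr(x)^df(x)=h\{1+o(1)\}\quad\text{uniformly on }E.\tag{4.6}$$

Let $\rho_0(t)$ be the fraction of the unit ball that is covered by its translate by $t$. Then $1-\rho_0(t)\sim(v_{d-1}/v_d)|t|$ as $t\to0$. We claim that, for fixed $L$,
$$1-\rho(x,y)=\{1+o(1)\}\left[1-\rho_0\{(x-y)/r(x)\}\right]\tag{4.7}$$
uniformly over $x,y\in E$ with $|x-y|\le Lh^{1/d}$.

To see this, write $r=r(x)$ and $t=|x-y|$, and let $B'$ be the ball of radius $r$ centred at $y$. The set $B_x\triangle B_y$ lies in the shell $r-2t\le|z-x|\le r+2t$. This shell has volume $O(r^{d-1}t)$, so the integral of $|f-f(x)|$ over it is $o(r^{d-1}t)$. Since $\mu(B_x)=\mu(B_y)$, it follows that
$$|B_y\triangle B'|=\big||B_y|-|B_x|\big|=o(r^{d-1}t).$$
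Consequently $\mu(B_x\triangle B_y)=f(x)|B_x\triangle B'|+o(r^{d-1}t)$. The main term has exact order $r^{d-1}t$. Division by $2h$ and (4.6) give (4.7).

*Step 3: the maximum over $E$.* Divide space into cubes $Q$ of side $Lh^{1/d}$, with $L$ large and fixed. For each cube meeting $E$, choose $x_Q\in E\cap Q$, and put $t=(x-y)/r(x_Q)$. By (4.6) and (4.7), for any $0<\zeta<1$ and all large $n$,
$$\rho_0\{(1+\zeta)t\}\le\rho(x,y)\le\zeta+(1-\zeta)\rho_0(t),\qquad x,y\in E\cap Q.\tag{4.8}$$
For the left inequality, use $\rho\ge0$ when $|t|\ge2/(1+\zeta)$. For smaller $|t|$, the ratio $[1-\rho_0\{(1+\zeta)t\}]/\{1-\rho_0(t)\}$ is bounded below by a constant greater than one. Both outer expressions in (4.8) are stationary covariances to which (4.1) applies.

We also need a lower bound for irregular sets. Let $\xi$ be stationary and let $T\subset[0,s]^d$ be compact. If $\xi(z)>u$ for some $z\in[0,S]^d$, then $\sup_{T+t}\xi>u$ for every $t\in z-T$. Integrating over $t$ gives
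$$(S+s)^dP(\sup_T\xi>u)\ge|T|\,P(\sup_{[0,S]^d}\xi>u).$$
Taking $S$ large shows that the lower bound in (4.1) holds with $T$ in place of $Q$, uniformly in $T$.

Slepian's inequality and (4.8), with $\zeta$ arbitrarily small, now yield
$$\{1-o(1)\}|T|\le\frac{hP(\sup_TG>u)}{c_df(x_Q)\psi(u)}\le\{1+o(1)\}|Q|,\tag{4.9}$$
uniformly in $Q$ and in compact $T\subset E\cap Q$. Since $E$ is compact, $\sum_Qf(x_Q)|Q|\to\mu(E)$, the sum being over cubes that meet $E$.

By the Gaussian correlation inequality (Royen, 2014), $P(\sup_E|G|\le u)$ is at least the product of the corresponding probabilities for the sets $E\cap Q$. Hence
$$\liminf P(\sup_E|G|\le u)\ge e^{-\lambda\mu(E)}\ge e^{-\lambda}.\tag{4.10}$$

For the other direction, remove from each $Q$ a margin of width $\max_\Omega r$, leaving a cube $Q'$. The restrictions of $G$ to the sets $E\cap Q'$ are independent. Also
$$\sum_Q f(x_Q)|E\cap Q'|\ge\mu(E)-C/L-o(1).$$
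Put $p_Q=P(\sup_{E\cap Q'}G>u)$, which tends to zero uniformly. Normal variables with non-negative correlations are associated (Pitt, 1982), so $P(\sup_{E\cap Q'}|G|>u)\ge2p_Q-p_Q^2$. Use (4.9), let $L\to\infty$, and then let $\eta\to0$. This gives
$$\limsup P(\sup_\Omega|G|\le u)\le e^{-\lambda}.$$

*Step 4: the rest of $\Omega$.* Fix $a\in(0,1]$ and $\beta\in[0,1]$. Divide $\Omega$ into cells by a grid of mesh $ah^{1/d}u^{-2}$. For a point $x$ in a cell $V$, write $G(y)=\rho(x,y)G(x)+R(y)$. The field $R$ is independent of $G(x)$. By (4.4) and the inequalities of Dudley and Borell,
$$P(\sup_VR>s/u)\le Ce^{-cs^2/a},\qquad s\ge0.$$

Since $0\le\rho\le1$, we have $\sup_VG\le\max\{G(x),0\}+\sup_VR$. The density of $s=u\{u-G(x)\}$ is at most $2\bar\Phi(u)e^s$ when $u\ge1$. Thus, for large $u$,
$$P\{\sup_VG>u,\ G(x)\le u-\beta/u\}\le Ce^{-cu^4/a}+C\bar\Phi(u)\int_\beta^\infty e^{s-cs^2/a}\,ds\le C\bar\Phi(u)e^{-c'\beta^2/a}.$$
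Taking $\beta=0$ also shows that $P(\sup_VG>u)\le C\bar\Phi(u)$.

By (4.2), the number of cells is at most $Ca^{-d}/\bar\Phi(u)$. The number that miss $E$ is at most $Ca^{-d}\{\eta+o(1)\}/\bar\Phi(u)$. In each of the other cells, take $x\in E$. Treating both signs, we obtain
$$P(\sup_\Omega|G|>u)\le P(\sup_E|G|>u-\beta/u)+Ca^{-d}(\eta+e^{-c'\beta^2/a})+o(1),$$
with constants independent of $a$, $\beta$ and $\eta$.

Replacing $u$ by $u-\beta/u$ multiplies $\lambda$ by $e^\beta$. By (4.10), the upper limit of the first term on the right is therefore at most $1-\exp(-\lambda e^\beta)$. Let $\eta$, $a$ and $\beta>0$ tend to zero, in this order. ∎

## 5. Bands based on non-overlapping groups of neighbourhoods

We return to an arbitrary design, with $k\ge2$. Let $B_i$ be the smallest closed ball centred at $x_i$ that contains the points indexed by $A_k(x_i)$. Its interior contains fewer than $k$ design points.

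No point $z$ is interior to more than $Ck$ of these balls. This is Stone's (1977) cone argument. Cover space by $C$ cones with apex $z$ and angular diameter at most $60^\circ$. Among the balls with $z$ in their interior and centres in one cone, the one whose centre is furthest from $z$ has all these centres in its interior.

**Lemma 3**

*Let $d\ge2$ and $0<\eta<1$. From any $p$ of the balls $B_i$, at most $\eta p$ can be deleted so that the rest fall into groups of at most $Ck\eta^{-d}$ balls, with balls from different groups disjoint.*

*Proof.* The theorem of Miller, Teng, Thurston & Vavasis (1997) concerns $p'$ balls such that no point is interior to more than $Ck$ of them. It provides a sphere that meets at most $Ck^{1/d}p'^{\,1-1/d}$ of the balls, and leaves at most $(d+1)p'/(d+2)$ on either side.

Delete the balls that meet the sphere, and repeat on each part containing more than $s$ balls. Account for each deletion by charging $C(k/p')^{1/d}$ to every ball in the part being split. The parts containing a given ball decrease geometrically in size, so its total charge is at most $C(k/s)^{1/d}$. Take $s$ to be a large multiple of $k\eta^{-d}$. ∎

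**Theorem 4**

*Let $k\ge2$. The following hold for every design.*

(i) *Under (2.1), $P[M(\{x_1,\dots,x_n\})>u_k(K_*)]\le\alpha$, where $K_*=\min\{(n/k)^D,nk^{-1/D}\}$.*

(ii) *For $0<\eta<1$ there is a set $E$ of at least $(1-\eta)n$ design points, determined by the design, $k$ and $\eta$, such that under (2.1)*
$$P\left[M(E)>u_k\{(n/k)\eta^{-(d+1)(D-1)}\}\right]\le\alpha.$$

(iii) *If the errors are $N(0,\sigma^2)$ and $E$ is any set of at least $n/2$ design points, then $P\{M(E)\le u\}\le\{1-2\bar\Phi(u)\}^{cn/k}$ for $u>0$.*

*Proof.* For $d\le2$, parts (i) and (ii) are contained in theorem 1, so let $d\ge3$ in their proofs. Call the design points covered by a group of balls its *pool*. The groups in lemma 3 have disjoint pools, so the pool sizes $n_j$ add to at most $n$.

(i) Take a $\theta k$-separated family of $p$ sets $A_k(x_i)$, and apply lemma 3 with $\eta=\frac12$ to the corresponding balls. By lemmas 1 and 3, the $j$th group has at most
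$$C\min\{k,\ (n_j/k)^D\theta^{-d-1}\}\le Ck^{1-1/D}(n_j/k)\theta^{-d-1}$$
members. Summing over $j$ gives $p/2\le Cnk^{-1/D}\theta^{-d-1}$. Together with lemma 1, this shows that the sets $A_k(x_i)$ have order at most $CK_*$. Now use lemma 2.

(ii) Apply lemma 3 to all $n$ balls, with $\eta/2$ in place of $\eta$. The groups have at most $s=Ck\eta^{-d}$ members. Delete also every group whose pool exceeds $2s/\eta$. There are at most $\eta n/(2s)$ such groups, so this removes at most $\eta n/2$ further balls. Let $E$ be the set of remaining centres. By lemma 1, their neighbour sets have order at most
$$C\sum_j(n_j/k)^D\le C(n/k)\eta^{-(d+1)(D-1)},$$
and lemma 2 applies again.

(iii) Choose the smallest ball $B_i$ with centre in $E$, and let its radius be $r$. Every ball with centre in $E$ that meets it contains a ball of radius $r$ lying within distance $3r$ of $x_i$. Comparing volumes and using the bound on overlaps, we see that there are at most $Ck$ such balls. Remove them and repeat. This produces at least $cn/k$ disjoint balls, at whose centres the values of $Z_k$ are independent standard normal variables. ∎

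The truncation argument of section 3 applies to (i) and (ii) as well.

Let $n/k\to\infty$ and take $\eta=1/\log(n/k)$. Parts (ii) and (iii) then give the last row of Table 1. Using the critical value of (ii) on $E$ and that of theorem 1 elsewhere, we obtain a band of level at least $1-2\alpha$ on all of $\mathbb R^d$. For normal errors its half-width is $\sigma\{2k^{-1}\log(n/k)\}^{1/2}\{1+o(1)\}$ at all but a vanishing fraction of the design points, whatever the design. By (iii), no band with a non-random width function can be narrower by a fixed factor at half of the design points.

## 6. Least favourable designs

Let $\Gamma(t)=(t,t^2,\dots,t^d)$, $t>0$. Points on this curve are known to have Voronoi diagrams of the largest possible order of complexity (Seidel, 1987). They also lead to the largest critical values.

**Theorem 5**

*Let the errors be $N(0,\sigma^2)$, and let $k\to\infty$ and $n/k\to\infty$.*

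(i) *For any designs lying on $\Gamma$, $M(\mathbb R^d)/\{2D\log(n/k)\}^{1/2}\to1$ in probability.*

(ii) *There are designs for which $M(\{x_1,\dots,x_n\})/(2\log K_*)^{1/2}\to1$ in probability.*

*Proof.* The upper bounds are theorems 1 and 4(i).

Let $g(t)=|\Gamma(t)|^2$. Its derivative of order $d+1$ is positive for $t>0$. Given $0<a_1<\dots<a_{d+1}$, write the polynomial of degree at most $d$ that interpolates $g$ at these nodes as $2\langle x,\Gamma(t)\rangle+r^2-|x|^2$. The remainder formula for interpolation gives
$$|\Gamma(t)-x|^2-r^2=\frac{g^{(d+1)}(t^*)}{(d+1)!}\prod_{j=1}^{d+1}(t-a_j),\qquad t>0,\tag{6.1}$$
for some $t^*>0$. Thus the open ball with centre $x$ and radius $r$ meets $\Gamma$ in the $D$ arcs $(a_d,a_{d+1}),(a_{d-2},a_{d-1}),\dots$, together with $(0,a_1)$ when $d$ is even. In the even case, we put $a_1$ before all the design points. It follows that any $D$ blocks of consecutive design points on $\Gamma$ together form the nearest neighbours of some $x$.

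(i) Write $k=k_1+\dots+k_D$ with nearly equal terms, and put $L=\lfloor n/k\rfloor$. Divide $Lk$ consecutive design points into $D$ ranges, the $j$th consisting of $L$ blocks of size $k_j$. From each range, choose the block with the largest sum of errors. The union of these blocks is a set $A_k(x)$, and
$$Z_k(x)=\sum_{j=1}^D(k_j/k)^{1/2}(2\log L)^{1/2}\{1+o_P(1)\}=(2D\log L)^{1/2}\{1+o_P(1)\}.$$

(ii) For $d\le2$, use theorem 4(iii). Let $d\ge3$, and put
$$\kappa=\lfloor k/\log k\rfloor,\qquad L=\lfloor\min(\kappa^{1/D},n/k)\rfloor,\qquad N=\lfloor n/(Lk)\rfloor.$$
Since $K_*=(n/k)\min(n/k,k^{1/D})^{D-1}$, we have $\log(NL^D)\sim\log K_*$.

Form $D$ ranges of $L$ blocks as in (i), but with $k_1+\dots+k_D=k-\kappa$. Place these points, and all the interpolation nodes, on a very short arc next to $\Gamma(1)$. As the arc shrinks, the interpolating polynomials converge to the Taylor polynomial of $g$ at 1. The centres $x$ therefore converge to a single point $x_0$.

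We have $x_0\ne\Gamma(1)$. Otherwise, the limit of the left side of (6.1) would be $|\Gamma(t)-\Gamma(1)|^2$, which vanishes at 1 to order two rather than $d+1$.

Add $\kappa$ design points close to $x_0$, including the centre belonging to each of the $L^D\le\kappa$ choices of blocks. If the arc is short enough, these points are closer to one another than to the arc. The $k$ nearest neighbours of each centre then consist of the $\kappa$ added points and its $D$ blocks. This configuration has at most $Lk$ points. Take $N$ widely separated copies, and put any remaining design points far away.

Fix $0<\zeta<1$, and define $a>0$ by $Da^2=2(1-\zeta)\log(NL^D)$. Call a copy successful if each of its $D$ ranges has a block whose standardized error sum exceeds $a$. With $w=L\bar\Phi(a)$, the copies succeed independently, each with probability at least $(1-e^{-w})^D$. Moreover $Nw^D\to\infty$. Considering separately the subsequences on which $w$ is bounded and on which $w\to\infty$, we find that some copy succeeds with probability tending to one.

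The errors at the added points are independent of this selection, and their contribution to $Z_k$ has variance $\kappa/k\to0$. Hence, with probability tending to one, $Z_k\ge D^{1/2}a\{1-o(1)\}$ at some design point. Let $\zeta\to0$. ∎

Part (i) applies almost surely to a random sample from any continuous distribution on $\Gamma$. The factor $D^{1/2}$ can therefore occur for a fixed design distribution carried by a smooth curve.

## 7. Bias and choice of neighbourhood size

Suppose that $|m(x)-m(y)|\le L_0|x-y|$, and let $\bar r_k(x)$ be the mean distance from $x$ to its $k$ nearest design points. The bias of $\hat m_k(x)$ is at most $L_0\bar r_k(x)$. Under (2.1), theorem 1 shows that
$$\hat m_k(x)\pm\left[\sigma k^{-1/2}u_k\{(n/k)^D\}+L_0\bar r_k(x)\right]$$
covers $m(x)$ for all $x$ and all $k$, with probability at least $1-\alpha$. The neighbourhood size may therefore be chosen from the data, separately at each $x$ and by any rule.

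This exact band requires $L_0$, $b$ and $\sigma$ to be known. In the setting of theorem 3, with $m$ Lipschitz, none of them is needed. By (4.5), $\sup_\Omega\bar r_k=O_P\{(k/n)^{1/d}\}$, so $\sup_\Omega|\hat m_k-m|=O_P(n^{-c})$ for some $c>0$. Let
$$\hat\sigma^2=n^{-1}\sum_i\{Y_i-\hat m_k(x_i)\}^2$$
be the residual mean square proposed by Bjerve, Doksum & Yandell. The triangle inequality and the Marcinkiewicz–Zygmund law of large numbers give $\hat\sigma-\sigma=O_P(n^{-c})$ for some $c>0$. Thus $\hat\sigma$ may replace $\sigma$ in (4.3).

If in addition $\gamma'<2/(d+2)$, the bias is $o_P\{(k\log n)^{-1/2}\}$ uniformly on $\Omega$. The band (4.3) then has asymptotic level exactly $1-\alpha$ for $m$ itself.

## References

Bjerve, S., Doksum, K. A. & Yandell, B. S. (1985). Uniform confidence bounds for regression based on a simple moving average. *Scand. J. Statist.* **12**, 159–169.

Bourgain, J. (1986). Averages in the plane over convex curves and maximal operators. *J. Analyse Math.* **47**, 69–85.

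Chernozhukov, V., Chetverikov, D. & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Clarkson, K. L. & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

Dümbgen, L. & Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Dutta, K., Ezra, E. & Ghosh, A. (2016). Two proofs for shallow packings. *Discrete Comput. Geom.* **56**, 910–939.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232.

Jiang, H. (2019). Non-asymptotic uniform rates of consistency for $k$-NN regression. *Proc. AAAI Conf. Artificial Intelligence* **33**, 3999–4006.

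Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. *Stochastic Process. Appl.* **121**, 515–533.

Lee, D. T. (1982). On $k$-nearest neighbor Voronoi diagrams in the plane. *IEEE Trans. Comput.* **31**, 478–487.

Miller, G. L., Teng, S.-H., Thurston, W. & Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44**, 1–29.

Mustafa, N. H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* **55**, 739–743.

Piterbarg, V. I. (1996). *Asymptotic methods in the theory of Gaussian processes and fields.* American Mathematical Society, Providence.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10**, 496–499.

Portier, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.

Révész, P. (1979). On the nonparametric estimation of the regression function. *Problems Control Inform. Theory* **8**, 297–302.

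Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**, 139–145.

Seidel, R. (1987). On the number of faces in higher-dimensional Voronoi diagrams. *Proc. Third Annual Symposium on Computational Geometry*, 181–185.

Sharpnack, J. & Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Statist.* **10**, 2641–2684.

Stein, E. M. (1976). Maximal functions: spherical means. *Proc. Nat. Acad. Sci. U.S.A.* **73**, 2174–2175.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–645.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76.
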